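# MINIMAX NONPARAMETRIC TESTING AND SMOOTH FUNCTIONALS: THE CASE OF AN ARBITRARY SOLID CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed in Gaussian white noise of level $\varepsilon$. Its coefficients in an orthonormal basis lie in a solid set, that is, a set which is stable under sign changes and shrinking of coordinates. Let $\varrho_\varepsilon$ be the minimax $L_2$-rate of testing for the absence of a signal, and $r_\varepsilon$ the minimax rate of estimation. We prove that on average $O((\varrho_\varepsilon/\varepsilon)^4)$ coefficients, selected from the data, approximate the signal within $O(\varrho_\varepsilon)$, with absolute constants. This gives a bias–variance formula for the rate of testing. For a solid subset of the unit ball, we deduce that all functionals of Hölder smoothness $m>1$ can be estimated at the parametric rate if and only if $\varrho_\varepsilon^2+r_\varepsilon^m=O(\varepsilon)$. The hardest such functional has risk of order $\varepsilon+\varrho_\varepsilon^2+r_\varepsilon^m$, provided that $m\le3$ or $\varrho_\varepsilon^2=O(\varepsilon)$. The hardest composite hypothesis defined by an $m$-smooth equation has rate of testing $\varrho_\varepsilon+r_\varepsilon^m$, provided that $m\le2$ or $\varrho_\varepsilon^2=O(\varepsilon)$.

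*Mathematics Subject Classification.* 62G10; Secondary 62G05, 62G20.

*Key words and phrases.* Composite hypothesis, data-driven selection, efficient estimation, signal detection, smooth functional, unconditional basis.

## 1. Introduction

This paper connects two problems for the "signal + white noise" model. In both, the classical theory rests on approximating the signal in a fixed finite-dimensional space, and in both this is inadequate for inhomogeneous signals.

The first problem is signal detection; see Ingster and Suslina (2003). A $\chi^2$-test on a fixed space of dimension $k$ detects the signals whose energy is large compared with $\varepsilon^2\sqrt k$ plus the squared error of approximation. For Sobolev ellipsoids, the best choice of the space gives the optimal rate. Lepski and Spokoiny (1999) found that one can do better for a Besov ball $B^s_{p,q}$ with $p<2$ and $sp>1$. The optimal rate there is
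$$\varepsilon^{4s''/(4s''+1)},\qquad s''=s-\frac1{2p}+\frac14. \tag{1.1}$$
They attain it by splitting the observations. One part selects a local bandwidth, and the other feeds a quadratic statistic. The rate is again a balance between bias and variance, but the approximation now depends on the data. It is natural to ask whether this is a feature of Besov balls or a general law.

The second problem goes back to Ibragimov, Nemirovski and Khasminskii (1986): for which classes of signals can all smooth functionals be estimated at the parametric rate $\varepsilon$? Their conditions involve the Kolmogorov widths of the class and Hilbert–Schmidt norms of the derivatives; see also Nemirovski (2000). Koltchinskii and Zhilova (2021) used the ordinary operator norms, and obtained the minimax rate when the class is a Euclidean ball. Fixed approximating spaces cannot give the general answer. Cai and Low (2005) showed that $\|f\|^2$ can be estimated efficiently over some Besov balls on which all quadratic estimators are rate-suboptimal. Sparse classes were treated by Collier, Comminges and Tsybakov (2017).

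We study both problems for an arbitrary *solid* class of coefficient sequences. Up to constants, this covers the ball of every function space for which the basis is unconditional; compare Donoho (1993). It also covers nonconvex classes defined by sparsity, groups or trees.

For testing, general results were available under further restrictions or with a loss. Baraud (2002) treats $\ell_p$-bodies. For quadratically convex orthosymmetric sets, the rate is determined by the Kolmogorov widths; see Li and Neykov (2023). Jia and Polyanskiy (2025) compare testing with estimation over convex orthosymmetric sets, up to logarithms. Abdalla, Paouris and Vershynin (2026) give a lower bound for arbitrary sets of directions and match it under regularity conditions.

Our first result is that the principle of Lepski and Spokoiny holds for every solid class. If testing is possible at distance $\varrho_\varepsilon$ by any method, then the data can locate about $(\varrho_\varepsilon/\varepsilon)^4$ coordinates which carry all but $O(\varrho_\varepsilon^2)$ of the energy of the signal. The constants are absolute and there are no logarithmic factors.

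This reduction of dimension solves the second problem for bounded solid classes. All functionals of smoothness $m>1$ can be estimated at the rate $\varepsilon$ exactly when
$$\varrho_\varepsilon^2=O(\varepsilon)\quad\text{and}\quad r_\varepsilon^m=O(\varepsilon).$$
With $\varepsilon=n^{-1/2}$, a familiar rule of semiparametric theory asks that the signal be *estimable* at the rate $n^{-1/4}$. The exact requirement is that it be *detectable* at the rate $n^{-1/4}$ and estimable at the rate $n^{-1/(2m)}$.

The reduction also applies to composite hypotheses. Lepski and Spokoiny (1999, Section 4.2) propose to handle a parametric null by subtracting a pilot estimator, which must converge faster than the rate of testing. We allow a null of infinite dimension, given by a smooth equation. For signals in their Besov classes, every equation with a Lipschitz derivative can be tested at the rate (1.1).

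Section 2 states the results and Section 3 describes the procedures. Section 4 discusses an extension and the limits of the results. The proofs are in Section 5.

## 2. The minimax rates

### 2.1. The model

In an orthonormal basis, the model $dX(t)=f(t)dt+\varepsilon\,dW(t)$ becomes
$$X_i=\theta_i+\varepsilon\xi_i,\qquad i=1,2,\dots,$$
where $\theta\in\ell_2$ and the $\xi_i$ are independent standard normal variables. We write $P_\theta$ for the law of $X$, $\|\cdot\|$ for the $\ell_2$-norm and $\mathbb B$ for the closed unit ball. For $S\subset\mathbb N$, $\Pi_S$ is the projection on the coordinates in $S$.

All procedures may be randomized. In particular, $X$ can be split into independent observations of $\theta$ with noise levels $\varepsilon_1,\dots,\varepsilon_n$ whenever $\sum\varepsilon_j^{-2}\le\varepsilon^{-2}$.

### 2.2. The class of signals

A nonempty set $\Theta\subset\ell_2$ is *solid* if $\theta\in\Theta$ and $|\eta_i|\le|\theta_i|$ for all $i$ imply $\eta\in\Theta$. Convexity is not assumed.

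The *rate of testing* $\varrho_\varepsilon$ is the infimum of those $\delta>0$ for which some test $\phi$ satisfies
$$E_0\phi+\sup_{\theta\in\Theta,\ \|\theta\|\ge\delta}E_\theta(1-\phi)\le\frac12. \tag{2.1}$$
A supremum over the empty set is zero. The *rate of estimation* is given by
$$r_\varepsilon^2=\inf_{\tilde\theta}\sup_{\theta\in\Theta}E_\theta\|\tilde\theta-\theta\|^2.$$
Adding noise to $X$, or dividing $X$ by $a$, shows that
$$\varrho_\varepsilon\le\varrho_{a\varepsilon}\le a\varrho_\varepsilon,\qquad r_\varepsilon\le r_{a\varepsilon}\le ar_\varepsilon\qquad(a\ge1). \tag{2.2}$$

Chebyshev's inequality gives $\varrho_\varepsilon\le4r_\varepsilon$. If $\|\theta\|\le\varepsilon$, the total variation distance between $P_\theta$ and $P_0$ is less than $1/2$. Hence $\varrho_\varepsilon\ge\varepsilon$ whenever $\Theta$ contains a vector of norm $\varepsilon$. For the same reason, if $\varrho_\varepsilon<\varepsilon$, then $\Theta$ lies in the ball of radius $\varrho_\varepsilon$.

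### 2.3. Smooth functionals and composite hypotheses

Let $m>1$ be real, and let $d$ be the largest integer smaller than $m$. A map $T$ with values in $\mathbb R$ or in $\ell_2$ belongs to $\mathcal C^m$ if it is $d$ times Fréchet differentiable in the open unit ball and
$$\|T^{(j)}(x)\|\le1\quad(1\le j\le d),\qquad\|T^{(d)}(x)-T^{(d)}(y)\|\le\|x-y\|^{m-d}.$$
The norms of the derivatives are operator norms. The map and its derivatives extend to $\mathbb B$ by continuity. A multiple of such a map is called *$m$-smooth*.

Let $\Theta\subset\mathbb B$. For a real functional $T$, put
$$R_\varepsilon(T)=\inf_{\widehat T}\sup_{\theta\in\Theta}\big(E_\theta|\widehat T-T(\theta)|^2\big)^{1/2}.$$
For an $\ell_2$-valued map $G$, consider the problem
$$H_0:\ \theta\in\Theta,\ G(\theta)=0,\qquad H_1:\ \theta\in\Theta,\ \|G(\theta)\|\ge\delta.$$
Let $\varrho_\varepsilon(G)$ be the infimum of those $\delta$ for which the two maximal error probabilities of some test sum to at most $1/2$.

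Linear maps $G$ describe hypotheses such as additivity or symmetry. A nonlinear example is the product hypothesis for a function of two variables, with $G(f)=f\iint f-(\int f\,dy)\otimes(\int f\,dx)$.

### 2.4. The main results

A *selector* is a data-dependent set $\widehat S\subset\mathbb N$. Define
$$w_\varepsilon^2=\inf_{\widehat S}\ \sup_{\theta\in\Theta}\Big\{\varepsilon^2\big(E_\theta|\widehat S|\big)^{1/2}+E_\theta\|\theta-\Pi_{\widehat S}\theta\|^2\Big\}. \tag{2.3}$$

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for every solid $\Theta\subset\ell_2$ and every $\varepsilon>0$,*
$$c\varrho_\varepsilon\le w_\varepsilon\le C\varrho_\varepsilon.$$
*If $\varrho_\varepsilon<\infty$, there is a selector such that, for all $\theta\in\Theta$,*
$$E_\theta|\widehat S|\le C(\varrho_\varepsilon/\varepsilon)^4,\qquad E_\theta\|\theta-\Pi_{\widehat S}\theta\|^2\le C\varrho_\varepsilon^2. \tag{2.4}$$

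The bounds (2.4) hold however large $\|\theta\|$ is compared with $\varrho_\varepsilon$.

**Theorem 2.2.** *Let $\Theta\subset\mathbb B$ be solid and contain a vector of norm $\varepsilon$. Let $m>1$. Then*
$$\sup_{T\in\mathcal C^m}R_\varepsilon(T)\ge c(m)\,(\varepsilon+\varrho_\varepsilon^2+r_\varepsilon^m). \tag{2.5}$$
*Suppose in addition that $m\le3$ or that $\varrho_\varepsilon^2\le L\varepsilon$. Then, for every real $T\in\mathcal C^m$ and $\gamma\in(0,1]$, there is an estimator such that, for all $\theta\in\Theta$,*
$$\big(E_\theta|\widehat T-T(\theta)|^2\big)^{1/2}\le(1+\gamma)\,\varepsilon\|\nabla T(\theta)\|+C(m,L,\gamma)\,(\varrho_\varepsilon^2+r_\varepsilon^m). \tag{2.6}$$
*For $m\le3$ the constant does not depend on $L$.*

The resulting criterion holds for all $m>1$.

**Corollary 2.1.** *Fix a solid set $\Theta\subset\mathbb B$ with $\Theta\ne\{0\}$, fix $m>1$, and let $\varepsilon\to0$. Then $R_\varepsilon(T)=O(\varepsilon)$ for every $m$-smooth functional $T$ if and only if*
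$$\varrho_\varepsilon^2+r_\varepsilon^m=O(\varepsilon).$$
*If this quantity is $o(\varepsilon)$, then every such $T$ has an efficient estimator, in the sense that its root mean square error is at most $\varepsilon\|\nabla T(\theta)\|+o(\varepsilon)$, uniformly on $\Theta$.*

**Theorem 2.3.** *Let $\Theta\subset\mathbb B$ be solid and contain a vector of norm $\varepsilon$. Let $m>1$. Then*
$$\sup_{G\in\mathcal C^m}\varrho_\varepsilon(G)\ge c(m)\,(\varrho_\varepsilon+r_\varepsilon^m).$$
*If $m\le2$ or $\varrho_\varepsilon^2\le L\varepsilon$, then $\varrho_\varepsilon(G)\le C(m,L)\,(\varrho_\varepsilon+r_\varepsilon^m)$ for every $G\in\mathcal C^m$. For $m\le2$ the constant does not depend on $L$.*

*Remark 2.1.* Projecting a second sample on $\widehat S$ gives $r_\varepsilon\le C\varrho_\varepsilon^2/\varepsilon$ when $\varrho_\varepsilon\ge\varepsilon$. So if $\varrho_\varepsilon^2=O(\varepsilon^{1+a})$ with $a>0$, then all functionals of smoothness $m>\max(1,1/a)$ have efficient estimators.

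## 3. The procedures

### 3.1. Preliminaries

Consider first the Besov body with $2^j$ coefficients at level $j$ and $\|\theta_{j\cdot}\|_p\le M2^{-js'}$. Here $1\le p<2$, $s'=s+1/2-1/p>0$, and $M$ is such that the body lies in $\mathbb B$. Choose $J$ with $2^J\asymp\varepsilon^{-4/(4s''+1)}$. Keep all levels up to $J$, and at level $J+l$ keep the coefficients with $|X_i|>3\varepsilon\sqrt l$. This is a sequence analogue of the bandwidth selector of Lepski and Spokoiny, close to the thresholding of Cai and Low.

The expected size of this selector is $O(2^J)$. The expected energy it misses is at most
$$C\sum_{l\ge1}(\varepsilon^2l)^{1-p/2}\,2^{-(J+l)s'p}=O(\varepsilon^22^{J/2}).$$
Thus (2.3) returns the rate (1.1). Also $r_\varepsilon\asymp\varepsilon^{2s/(2s+1)}$; see Donoho and Johnstone (1998).

It follows that all functionals of smoothness $m\ge1+1/(2s)$ can be estimated at the rate $\varepsilon$ as soon as $s\ge1/(2p)$. For $p=1$ this allows every $s'>0$, however small. Moreover, $r_\varepsilon^2$ is of smaller order than (1.1). By Theorem 2.3, every $2$-smooth hypothesis can therefore be tested at the rate (1.1).

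For a general solid set, a coordinate may become visible only through its relations with many others, and no explicit rule is available. We outline the idea of the proof, taking $\varepsilon=1$ and writing $\varrho=\varrho_1$.

Fix a prior and read the coordinates one at a time. If the posterior second moment of the next coordinate exceeds a small multiple of $\varrho^{-2}$, select this coordinate and replace its observation by pure noise. The resulting sequence has small Kullback divergence from pure noise. We would like to conclude that the unselected part of the signal has little energy, since otherwise it could be detected.

The difficulty is that this part depends on the past noise, so it is not an admissible alternative in (2.1). Lemma 5.3 overcomes this: erasures that depend on the noise hide a signal no better than a suitable shrinkage that does not. We then catch a fixed proportion of the energy. An argument in continuous time improves this to (2.4) without a logarithmic loss.

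### 3.2. A data-driven selector

For a prior on $\Theta$, let $V_i=E(\theta_i^2\mid X)$. Charge $\tau$ for each selected coordinate and $\theta_i^2$ for each missed one. The Bayes selector is
$$\widehat S=\{i:V_i>\tau\},$$
and its cost is $\sum_iE\min(V_i,\tau)$. We show that for $\tau\asymp\varepsilon^4/\varrho_\varepsilon^2$ this cost is $O(\varrho_\varepsilon^2)$, whatever the prior. The minimax theorem then gives one selector for the whole class.

### 3.3. An estimator and a test

The first part of the data provides a selector $\widehat S$ and a pilot estimator $\tilde\theta\in\mathbb B$; see Lemma 5.7. Write $\Pi=\Pi_{\widehat S}$. Let $\widetilde T$ and $\widetilde G$ be the Taylor polynomials of degree $d$ of $T$ and $G$ at $\tilde\theta$, and put
$$Q_T(x)=\widetilde T(\Pi x)+\langle\nabla\widetilde T(\Pi x),\,x-\Pi x\rangle,\qquad Q_G(x)=\widetilde G(\Pi x). \tag{3.1}$$
Each of these is a polynomial in finitely many linear functionals of $x$.

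Such a polynomial $Q$ has a classical unbiased estimator, used in this context by Ibragimov, Nemirovski and Khasminskii (1986). Given $Y=\theta+\sigma\xi$, set
$$\widehat Q(Y)=E\{Q(Y+\mathrm i\sigma\xi')\mid Y\},$$
where $\xi'$ is an independent copy of $\xi$. The conditional mean of $(\xi+\mathrm i\xi')^\alpha$ given $\xi$ is the Hermite polynomial of index $\alpha$. So expanding $Q$ at $\theta$ gives
$$E\widehat Q=Q(\theta),\qquad E\|\widehat Q-Q(\theta)\|^2=\sum_{j\ge1}\frac{\sigma^{2j}}{j!}\|Q^{(j)}(\theta)\|_{HS}^2. \tag{3.2}$$

The estimator of $T(\theta)$ is $\widehat T=\widehat Q_T(Y)$, where $Y$ is the second part of the data. For testing we use two further independent parts $Y_1,Y_2$, and reject $H_0$ for large values of
$$\widehat g=\max\big\{\langle\widehat Q_G(Y_1),\widehat Q_G(Y_2)\rangle,\,0\big\}^{1/2}. \tag{3.3}$$

## 4. Some further developments

### 4.1. Unconditional bases

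Let $\Theta$ be a ball in a normed space for which the basis is unconditional. Its solid hull $\Theta^*$ satisfies $\Theta\subset\Theta^*\subset A\Theta$ for some $A\ge1$. The rates $\varrho_\varepsilon$ and $r_\varepsilon$ of the two sets differ at most by the factor $A$. Our lower bounds use only that $t\Theta\subset\Theta$ for $0\le t\le1$. Hence the results of Section 2 hold for $\Theta$, under their remaining assumptions, with constants that also depend on $A$.

### 4.2. What remains open

When $\varrho_\varepsilon^2/\varepsilon\to\infty$, we do not determine the rate for functionals with $m>3$ or for hypotheses with $m>2$. The proofs then give upper bounds with additional powers of $\varrho_\varepsilon^2/\varepsilon$.

The lower bounds concern the hardest member of $\mathcal C^m$, and a particular functional or hypothesis may be easier. The selector depends on $\Theta$, and we make no claim about adaptation or computing time.

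## 5. Proofs

### 5.1. Proof of Theorem 2.1

We begin with the easy inequality. Take a selector for which the supremum in (2.3) is at most $w^2$, and an independent copy $X'$ of $X$. Given $\widehat S$, the statistic $U=\|\Pi_{\widehat S}X'\|^2-\varepsilon^2|\widehat S|$ has mean $\|\Pi_{\widehat S}\theta\|^2$. Its conditional variance is at most $2\varepsilon^4|\widehat S|+4\varepsilon^2|\widehat S|^{1/2}\|\theta\|^2$. Hence
$$E_\theta\big|U-\|\theta\|^2\big|\le3w^2+2w\|\theta\|.$$
By Markov's inequality, the test $\mathbf 1(U>12w^2)$ satisfies (2.1) with $\delta=12w$. Thus $\varrho_{\varepsilon/\sqrt2}\le12w_\varepsilon$, and (2.2) gives $\varrho_\varepsilon\le17w_\varepsilon$.

It remains to prove (2.4). In Lemmas 5.1–5.5 we fix an integer $N$ and a finite number $\varrho\ge1$ with $\varrho>\varrho_1$. Let $\Theta_N\subset\mathbb R^N$ be the set of vectors of $\Theta$ that vanish after the $N$-th coordinate. All constants in these lemmas are absolute. Multi-indices $\alpha$ range over $\{0,2,4,\dots\}^N$.

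The existence of a test is used only in the next lemma, which is a dual form of Ingster's $\chi^2$ bound.

**Lemma 5.1.** *There is a function $F(x)=\sum_\alpha f_\alpha x^\alpha$ on $\mathbb R^N$ such that all $f_\alpha>0$, $\sum_\alpha\alpha!f_\alpha^2\le1$, $\log F$ is convex, and*
$$\log F(\theta)\ge\frac{\|\theta\|^2}{6\varrho^2}-3,\qquad\theta\in\Theta_N.$$

*Proof.* Write $\|F\|_*^2=\sum\alpha!f_\alpha^2$, and note that $|F(x)|\le\|F\|_*e^{\|x\|^2/2}$. For a finite, compactly supported measure $\nu$ that is invariant under sign changes, put
$$F_\nu(x)=\int e^{\langle x,y\rangle}\nu(dy),\qquad L_\nu(z)=\int e^{\langle z,y\rangle-\|y\|^2/2}\nu(dy).$$
Then $F_\nu$ is log-convex, its expansion has only even powers and nonnegative coefficients, and
$$\|F_\nu\|_*^2=\iint e^{\langle y,y'\rangle}\nu(dy)\nu(dy')=EL_\nu(\xi)^2. \tag{5.1}$$

Let $\mathcal A$ be the closure of $\{\theta\in\Theta_N:\|\theta\|=\varrho\}$, and suppose it is nonempty. Let $\nu$ minimize the double integral in (5.1) over probability measures on $\mathcal A$, and call the minimum $\mathcal E$. By convexity, $\nu$ can be taken sign-invariant.

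Since $\varrho>\varrho_1$, the mixture $\int P_y\,\nu(dy)$ is at total variation distance at least $1/2$ from $P_0$. Therefore $\mathcal E\ge1+(E|L_\nu(\xi)-1|)^2\ge2$. Perturbing $\nu$ towards a point mass shows that $F_\nu\ge\mathcal E$ on $\mathcal A$. So $F_1=F_\nu/\sqrt{\mathcal E}$ has norm $1$ and is at least $\sqrt2$ on $\mathcal A$.

Put $F_0=1$ and $F_n(x)=F_1(x/\sqrt n)^n$. The function $F_n$ is again a Laplace transform. The corresponding function $L$ is the conditional expectation of $\prod_{l\le n}\mathcal E^{-1/2}L_\nu(\xi^{(l)})$ given $n^{-1/2}\sum_l\xi^{(l)}$, where the $\xi^{(l)}$ are independent standard normal vectors. By (5.1), $\|F_n\|_*\le1$.

If $\theta\in\Theta_N$ and $n=\lfloor\|\theta\|^2/\varrho^2\rfloor$, then $F_n(\theta)\ge2^{n/2}$, because $F_1$ increases along rays. Now take
$$F=\frac17\Big(\sum_{n\ge0}2^{-n/4}F_n+a\prod_i\cosh x_i\Big).$$
Since $\sum2^{-n/4}<7$, we have $\|F\|_*\le1$ for small $a>0$. A sum of log-convex functions is log-convex, and $F(\theta)\ge2^{n/4}/7$ gives the stated bound.

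If $\mathcal A$ is empty, then $\|\theta\|<\varrho$ on $\Theta_N$, and we keep only $n=0$ in the sum. □

Let $h(z)=(\cosh(z^2)-1)^{1/2}$, so that $h(z)\le z^2e^{z^2/2}$. For a standard normal variable $\xi$, the $\chi^2$-divergence of the law of $|z+\xi|$ from that of $|\xi|$ equals $h(z)^2$. We shall also use
$$Ee^{a(z+\xi)^2}=(1-2a)^{-1/2}\exp\frac{az^2}{1-2a},\qquad a<\tfrac12. \tag{5.2}$$

**Lemma 5.2.** *For $A>0$ and $B\ge0$, put*
$$\Gamma(A,B,y)=\sqrt{A^2+B^2/2}+\frac B5\Big(e^{y^2/8}-\frac2{\sqrt3}\Big).$$
*Let $c_0=1/30$. Then $\Gamma\ge A/2$ and, for all real $\eta$,*
$$E\,\Gamma(A,B,\xi)^2\le A^2+B^2,\qquad E\,\frac1{\Gamma(A,B,\eta+\xi)}\le\frac1{A+Bh(c_0\eta)}.$$

*Proof.* The case $B=0$ is trivial, so by homogeneity let $B=1$. Put $A'=(A^2+1/2)^{1/2}$. Then $\Gamma\ge A'/2$ and $A'-A\ge1/(4A')$. The first inequality follows from (5.2). For the second, write $\Gamma=\Gamma(A,1,\eta+\xi)$ and $H=1/E\Gamma^{-1}$.

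Let $|\eta|\le1$. By (5.2), $M=E\Gamma\ge A'+\eta^2/30$ and $\operatorname{Var}\Gamma\le\sqrt{2e}/25<1/8$. Thus
$$E\frac1\Gamma=\frac1M+\frac1{M^2}E\frac{(\Gamma-M)^2}\Gamma\le\frac1M\Big(1+\frac1{4A'M}\Big).$$
It follows that $H\ge M-1/(4A')\ge A+\eta^2/30$.

Let $|\eta|>1$. Write $\Gamma=a+1/v$, with $a=A'-2/(5\sqrt3)>0$ and $v=5e^{-(\eta+\xi)^2/8}$. Since $1/\Gamma$ is concave in $v$,
$$H\ge a+\frac1{Ev}\ge A-\frac2{5\sqrt3}+\frac{\sqrt5}{10}e^{\eta^2/10}\ge A+\frac{e^{\eta^2/10}}{100}.$$
In both cases $H-A\ge c_0^2\eta^2e^{c_0^2\eta^2/2}\ge h(c_0\eta)$. □

The next lemma is the main step.

**Lemma 5.3.** *Let $\mathcal G_0\subset\dots\subset\mathcal G_N$ be a filtration, and let $\zeta$ be a bounded $\mathcal G_0$-measurable random vector in $\Theta_N$. Let*
$$Y_i=a_i\zeta_i+\xi_i,$$
*where $a_i\in\{0,1\}$ is $\mathcal G_{i-1}$-measurable, and $\xi_i$ is standard normal, $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Let $K$ be the Kullback divergence of the law of $(|Y_i|)_{i\le N}$ from that of $(|\xi_i|)_{i\le N}$. Then, with an absolute constant $C_1\ge1$,*
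$$E\sum_ia_i\zeta_i^2\le\tfrac18E\|\zeta\|^2+C_1\varrho^2(1+K).$$

*Proof.* We turn $F$ into a positive statistic by eliminating one variable at a time. Put $\psi_0(\alpha)=\sqrt{\alpha!}\,f_\alpha$. For $\beta=(\alpha_{i+1},\dots,\alpha_N)$, define
$$A=\psi_{i-1}(0,\beta),\qquad B^2=\sum_{k=2,4,\dots}\psi_{i-1}(k,\beta)^2,\qquad\psi_i(\beta)=\Gamma(A,B,Y_i).$$
Each array $\psi_i$ is positive and square-summable. The last one, $\psi_N$, is a single number. It is a function of $|Y_1|,\dots,|Y_N|$ and is bounded away from zero.

If $Y$ is replaced by pure noise, Lemma 5.2 shows that $E\sum_\beta\psi_i(\beta)^2$ does not increase with $i$. So $E\psi_N^2\le1$ under pure noise. The variational inequality for the Kullback divergence gives, under the actual law of $Y$,
$$2E\log\psi_N\le K. \tag{5.3}$$

To bound $\psi_N$ from below, put $\eta_i=a_i\zeta_i$ and define $M_i(\beta)>0$ by
$$\psi_i(\beta)=M_i(\beta)\sum_{k=0,2,\dots}\psi_{i-1}(k,\beta)\frac{(c_0\eta_i)^k}{\sqrt{k!}}.$$
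The sum is $\mathcal G_{i-1}$-measurable, and by the Cauchy–Schwarz inequality it is at most $A+Bh(c_0\eta_i)$. Lemma 5.2 therefore gives $E\{1/M_i(\beta)\mid\mathcal G_{i-1}\}\le1$. Put $\Lambda_\alpha=\prod_iM_i(\alpha_{i+1},\dots,\alpha_N)$. Unwinding the recursion, we get
$$\psi_N=\sum_\alpha f_\alpha(c_0\eta)^\alpha\Lambda_\alpha,\qquad E(\Lambda_\alpha^{-1}\mid\mathcal G_0)\le1.$$

Now let
$$p_i=E(a_i\mid\mathcal G_0),\qquad x_i=c_0\zeta_ip_i^2,\qquad z_i=c_0\zeta_ip_ia_i.$$
Then $z_i^2=c_0\eta_ix_i$, and the Cauchy–Schwarz inequality gives
$$F(z)^2\le\psi_N\sum_\alpha f_\alpha x^\alpha\Lambda_\alpha^{-1}.$$
Given $\mathcal G_0$, the last sum has mean at most $F(x)$, and $z$ has mean $x$. Apply Jensen's inequality to the logarithm and to the convex function $\log F$. This gives
$$E(\log\psi_N\mid\mathcal G_0)\ge2\log F(x)-\log F(x)=\log F(x).$$

By solidity, $x\in\Theta_N$. So (5.3) and Lemma 5.1 yield
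$$c_0^2\,E\sum_i\zeta_i^2p_i^4\le6\varrho^2(K/2+3).$$
Finally, $E\sum a_i\zeta_i^2=E\sum p_i\zeta_i^2$ and $p_i\le1/8+512p_i^4$. □

The sequential rule in the next lemma is similar in spirit to the algorithm of Kleitman and Winston (1982).

**Lemma 5.4.** *Let $\zeta$ be a bounded random vector in $\Theta_N$, and put $\kappa_i=E\zeta_i^2$. Let $X'=\zeta+\xi'$ and $X''=3\zeta+\xi''$, where $\xi',\xi'',\xi^\circ$ are standard normal vectors, independent of each other and of $\zeta$. There are events $D_i$, determined by $(X_j',X_j'',\xi_j^\circ)_{j\le i}$, such that*
$$P(D_i)\le C_2\varrho^2\kappa_i,\qquad\sum_iE\,\zeta_i^2\mathbf 1(D_i^c)\le\tfrac14\sum_i\kappa_i+C_1\varrho^2.$$
*The same holds for any other ordering of the coordinates.*

*Proof.* Put $\lambda=1/(8C_1\varrho^2)\le1$. Define successively
$$v_i=E\big(\zeta_i^2\,\big|\,|Y_1|,\dots,|Y_{i-1}|\big),\qquad D_i=\big\{v_ie^{(X_i'')^2/4}>\lambda\big\},$$
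and let $Y_i=\xi_i^\circ$ on $D_i$ and $Y_i=X_i'$ otherwise. Lemma 5.3 applies with $a_i=\mathbf 1(D_i^c)$ and with $\mathcal G_i$ generated by $\zeta$, $\xi''$ and $(\xi_j',\xi_j^\circ)_{j\le i}$.

The variable $\xi_i''$ is independent of $(\zeta,Y_1,\dots,Y_{i-1})$. By Markov's inequality and (5.2),
$$P(D_i)\le P(|\zeta_i|>1)+\sqrt2\,e^{9/2}\lambda^{-1}Ev_i\le C_2\varrho^2\kappa_i.$$

Next condition on $|Y_1|,\dots,|Y_{i-1}|$, and write $E'$ for the conditional expectation. Let $\chi_i^2$ be the $\chi^2$-divergence of the conditional law of $|Y_i|$ from the law of $|\xi_i|$. Minkowski's inequality gives $\chi_i\le E'a_ih(\zeta_i)$, which vanishes if $v_i=0$. If $v_i>0$, then $a_i\le(\lambda/v_i)^{1/2}e^{-(X_i'')^2/8}$, and (5.2) gives
$$\chi_i\le(\lambda/v_i)^{1/2}\,E'\big[h(\zeta_i)e^{-9\zeta_i^2/10}\big]\le(\lambda v_i)^{1/2}.$$
By the chain rule, $K\le\sum E\chi_i^2\le\lambda\sum\kappa_i$. Lemma 5.3 now gives the second inequality.

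A permutation of the coordinates preserves solidity and the rate of testing. This proves the last assertion. □

We now follow the posterior in continuous time, as in the stochastic localization of Eldan (2013).

**Lemma 5.5.** *Put $\tau=1/(12C_2\varrho^2)$. There is an absolute constant $t_*\ge1$ such that, for every finitely supported prior on $\Theta_N$, the variables $V_i=E(\theta_i^2\mid\theta+t_*^{-1/2}\xi)$ satisfy*
$$\sum_iE\min(V_i,\tau)\le C\varrho^2.$$

*Proof.* Let $Z(t)=t\theta+W(t)$, where $W$ is a Brownian motion in $\mathbb R^N$ independent of $\theta$. Let $\mathcal F_t$ be the filtration of $Z$. Put
$$x_i(t)=\tau^{-1}E(\theta_i^2\mid\mathcal F_t),\qquad g(x)=1-(1+x)^{-1/2},\qquad\Phi(t)=\sum_iE\,g(x_i(t)).$$
Each $x_i$ is a martingale and $g$ is concave, so $\Phi$ is nonincreasing. Also $\Phi\le N$. Since $\min(x,1)\le4g(x)$ and $Z(t)$ is sufficient for $\mathcal F_t$, it is enough to show that $\Phi(t_*)\le C\varrho^4$.

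*Step 1: selection.* Fix $t\ge0$ and $\mu\in(0,1]$, and condition on $\mathcal F_t$. Write $E_t,P_t$ for conditional expectation and probability. Put
$$x_i=x_i(t),\qquad b_i=\frac{x_i}{1+x_i},\qquad\mu_i=\frac\mu{1+x_i},\qquad\zeta_i=\sqrt{\mu_i}\,\theta_i.$$
Then $\zeta\in\Theta_N$ and $E_t\zeta_i^2=\mu\tau b_i$. The normalized increments of $Z_i$ over $[t,t+\mu_i]$ and $[t+\mu_i,t+10\mu_i]$ provide $X_i'$ and $X_i''$.

Apply Lemma 5.4 with the coordinates ordered by increasing $\mu_i$. With this ordering, $D_i$ is determined by $\mathcal F_{t+10\mu_i}$ and the independent noise $\xi^\circ$. Moreover $P_t(D_i)\le b_i/12$.

Call $i$ *good* if $E_t\theta_i^2\mathbf 1(D_i)\ge\tau x_i/2$. Every other index contributes at least $\mu\tau b_i/2$ to the left side of the second inequality of Lemma 5.4. Hence
$$\sum_{i\text{ good}}b_i\ge\frac12\sum_ib_i-\frac{C_3\varrho^4}\mu. \tag{5.4}$$

*Step 2: decrease of $\Phi$.* For $u\ge0$, let $\Delta_i(u)=g(x_i)-E_tg(x_i(t+u))\ge0$. For $x,y\ge0$ we have $g(y)-g(x)\le2(1+x)g'(x)$. Together with concavity, this gives
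$$g(x)+g'(x)(y-x)-g(y)\ge g'(x)\,\big(y-3(1+x)\big)_+.$$
Take $x=x_i$ and $y=x_i(t+u)$, with $i$ good and $u\ge10\mu_i$. Then $E_ty=x_i$ and $E_t\,y\mathbf 1(D_i)\ge x_i/2$. Therefore
$$\Delta_i(u)\ge g'(x_i)\Big(\frac{x_i}2-\frac{x_i}4\Big)=\frac{b_i}{8\sqrt{1+x_i}}.$$

Put $u_j=10\mu4^{-j}$. For a good index with $4^j\le1+x_i<4^{j+1}$, we obtain $b_i\le16\cdot2^j\Delta_i(u_j)$. Insert this in (5.4), use $b_i\ge g(x_i)$, and take expectations:
$$\frac12\Phi(t)-\frac{C_3\varrho^4}\mu\le16\sum_{j\ge0}2^j\big(\Phi(t)-\Phi(t+u_j)\big). \tag{5.5}$$

*Step 3: iteration.* Average (5.5) over $t\in[t',t'+10\mu]$. By monotonicity, the average of $\Phi(t)-\Phi(t+u_j)$ is at most $4^{-j}\big(\Phi(t')-\Phi(t'+20\mu)\big)$. With $\omega=64/65$, it follows that
$$\Phi(t'+20\mu)\le\omega\,\Phi(t')+C_3\varrho^4/\mu.$$
Let $t_n=20\sum_{l\ge n}\omega^{l/2}$. Taking $t'=t_{n+1}$ and $\mu=\omega^{n/2}$ gives
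$$\Phi(t_n)\le\omega\,\Phi(t_{n+1})+C_3\varrho^4\omega^{-n/2}.$$
Since $\Phi\le N$, iteration yields $\Phi(t_0)\le C_3\varrho^4\sum_{n\ge0}\omega^{n/2}$. We take $t_*=t_0$. □

*End of the proof of Theorem 2.1.* If $\varrho_\varepsilon<\varepsilon$, the empty selector satisfies (2.4). Otherwise, rescale so that $\varepsilon=t_*^{-1/2}$, and put $\varrho=2\varrho_\varepsilon/\varepsilon$. Then $\varrho\ge1$, and $\varrho>\varrho_1$ by (2.2).

Describe a selector by its inclusion probabilities $\phi=(\phi_i(X))_{i\ge1}$, with $0\le\phi_i\le1$. These sequences form a convex set, which is compact in the product of the weak-* topologies of $L_\infty(P_0)$. Since $P_\theta\ll P_0$, the function
$$\mathcal L_N(\theta,\phi)=\sum_{i\le N}\big\{\tau E_\theta\phi_i+\theta_i^2E_\theta(1-\phi_i)\big\}$$
is affine and continuous in $\phi$.

Fix $N$ and a finite set $\Theta'\subset\Theta$. For any prior on $\Theta'$, apply Lemma 5.5 to the first $N$ coordinates. The rule $\phi_i=\mathbf 1(V_i>\tau)$ has Bayes cost at most $C\varrho^2$. By the minimax theorem, some $\phi$ satisfies $\mathcal L_N(\theta,\phi)\le C\varrho^2$ for all $\theta\in\Theta'$.

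As $\mathcal L_N$ increases with $N$, compactness gives a single $\phi$ for which this holds for all $N$ and all $\theta\in\Theta$. Letting $N\to\infty$, we obtain
$$\tau E_\theta|\widehat S|+E_\theta\|\theta-\Pi_{\widehat S}\theta\|^2\le C\varrho^2.$$
This is (2.4). □

### 5.2. The lower bounds in Theorems 2.2 and 2.3

The term $\varepsilon$ in (2.5) comes from a linear functional and two points at distance $\varepsilon$.

The functional $T(\theta)=\|\theta\|^2/4$ belongs to $\mathcal C^m$. If an estimator of it has risk at most $R$, then the test $\mathbf 1(\widehat T>2R)$ satisfies (2.1) with $\delta^2=16R$. Hence $R_\varepsilon(T)\ge\varrho_\varepsilon^2/16$. The map $G(\theta)=\theta$ gives the term $\varrho_\varepsilon$ in Theorem 2.3.

For the term $r_\varepsilon^m$, we combine a local packing argument, as in Birgé (1983), with sums of bumps of the kind used by Nemirovski (2000) and Koltchinskii and Zhilova (2021).

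**Lemma 5.6.** *There are $\delta\ge cr_\varepsilon$ and a finite $\delta$-separated subset of $\Theta$, partitioned into $\mathcal N_+$ and $\mathcal N_-$, such that the two maximal error probabilities of any test between $\mathcal N_+$ and $\mathcal N_-$ sum to at least $3/5$.*

*Proof.* It suffices to find $M$ points $b$, separated by $\delta$, and signs $e_b$ such that the signed measure $M^{-1}\sum e_bP_b$ has $L_1$-norm at most $1/4$. Indeed, every test then has average error at least $3/8$, and each sign occurs at most $5M/8$ times.

Let $c_1$ be a small absolute constant. If $c_1r_\varepsilon\le\varepsilon$, take $0$ and a point of norm $\varepsilon/2$, with opposite signs. Otherwise put $\delta=c_1r_\varepsilon>\varepsilon$, and let $\mathcal N$ be a maximal $\delta$-separated subset of $\Theta$.

Suppose that, for some $a\in\mathcal N$ and some integer $j\ge1$, there are $M\ge16e^{j^2\delta^2/\varepsilon^2}$ points $b\in\mathcal N$ within distance $j\delta$ of $a$. For independent random signs,
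$$E\Big\|M^{-1}\sum_be_b\frac{dP_b}{dP_a}\Big\|_{L_2(P_a)}^2=M^{-2}\sum_be^{\|b-a\|^2/\varepsilon^2}\le\frac1{16}.$$
So a suitable choice of signs exists.

Suppose that there are no such $a$ and $j$. Then $\mathcal N$ is finite. Consider the maximum likelihood estimator over $\mathcal N$ at noise level $\varepsilon/8$. Given $\theta\in\Theta$, choose $a\in\mathcal N$ with $\|a-\theta\|\le\delta$. A point $b$ with $\|b-a\|\ge4\delta$ can be preferred to $a$ only if
$$(\varepsilon/8)\langle\xi,b-a\rangle\ge\|b-a\|^2/4.$$
This event has probability at most $e^{-2\|b-a\|^2/\varepsilon^2}$. So, for $j\ge5$, the estimator falls at distance between $(j-1)\delta$ and $j\delta$ from $a$ with probability at most
$$16\exp\{(j^2-2(j-1)^2)\delta^2/\varepsilon^2\}\le16e^{-j^2/4}.$$
Thus $r_{\varepsilon/8}\le C\delta$, and (2.2) gives $r_\varepsilon\le8Cc_1r_\varepsilon$. This is impossible for small $c_1$. □

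Take a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/9,\infty)$, and put
$$T(\theta)=c_m\delta^m\sum_{b\in\mathcal N_+}\chi\big(\|\theta-b\|^2/\delta^2\big).$$
The terms have disjoint supports, so $\|T^{(j)}\|\le Cc_m\delta^{m-j}$ for $j\le d+1$. Since $\delta\le2$, we have $T\in\mathcal C^m$ for small $c_m$.

This functional equals $0$ on $\mathcal N_-$ and $c_m\delta^m$ on $\mathcal N_+$. Lemma 5.6 and Chebyshev's inequality give $R_\varepsilon(T)\ge c_m\delta^m/4$. For $G=(T,0,0,\dots)$, the lemma gives $\varrho_\varepsilon(G)\ge c_m\delta^m$. Both lower bounds follow. □

### 5.3. The upper bounds in Theorems 2.2 and 2.3

We first obtain higher moments by the median device of Nemirovski and Yudin (1983).

**Lemma 5.7.** *For every $q\ge1$ there are a selector $\widehat S$ and an estimator $\tilde\theta\in\mathbb B$ such that, for all $\theta\in\Theta$, the $L_q(P_\theta)$-norms of*
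$$|\widehat S|,\qquad\|\theta-\Pi_{\widehat S}\theta\|,\qquad\|\tilde\theta-\theta\|$$
*are at most $C_q(\varrho_\varepsilon/\varepsilon)^4$, $C_q\varrho_\varepsilon$ and $C_qr_\varepsilon$, respectively.*

*Proof.* Take an integer $n>q$ and split the data into $2n-1$ equal parts. On each part compute the selector of Theorem 2.1 and a nearly minimax estimator with values in $\mathbb B$. By (2.2), the splitting changes their bounds only by factors depending on $n$.

Let $\widehat S$ consist of the coordinates selected at least $n$ times. Any $n$ of the selectors cover $\widehat S$, and any $n$ of their complements cover $\widehat S^c$. So $|\widehat S|$ is at most $n$ times the median size, and $\|\theta-\Pi_{\widehat S}\theta\|^2$ is at most $n$ times the median missed energy.

Among the estimators, let $\tilde\theta$ be one that is the centre of the smallest ball containing $n$ of them. Its error is at most three times the median error.

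Finally, suppose that $2n-1$ independent variables each exceed $t$ with probability at most $1/t$. Then their median does so with probability at most $4^nt^{-n}$. Markov's inequality now gives all three bounds. □

Apply Lemma 5.7 to the first part of the data, with $q=4m$. Write
$$k=|\widehat S|,\qquad b=\|\theta-\Pi\theta\|,\qquad v=\|\tilde\theta-\theta\|.$$
The derivatives of $\widetilde T$ and $\widetilde G$ of order at least one are bounded on $\mathbb B$ by a constant depending only on $m$. Below, constants may depend on $m$ and $\gamma$.

*Proof of (2.6).* Split the data so that the second part has noise level $\sigma=(1+\gamma)\varepsilon$. The first part then has noise level at most $C\varepsilon$, and (2.2) applies. By Taylor's formula and (3.1),
$$|Q_T(\theta)-T(\theta)|\le C(b^2+v^m),\qquad\|\nabla Q_T(\theta)-\nabla T(\theta)\|\le C(b+v^{m-1}).$$

The form $Q_T^{(j)}(\theta)$ has operator norm at most $C$. It vanishes when two of its arguments lie in the kernel of $\Pi$. So each nonzero entry has at least $j-1$ indices in $\widehat S$. With these indices fixed, the sum of squares over the remaining index is at most $C^2$. Therefore
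$$\|Q_T^{(j)}(\theta)\|_{HS}^2\le Ck^{j-1},\qquad1\le j\le d, \tag{5.6}$$
with the convention $0^0=1$.

By (3.2), given the first part of the data, the root mean square error of $\widehat T$ is at most
$$\sigma\|\nabla T(\theta)\|+C\Big(\varepsilon b+\varepsilon v^{m-1}+b^2+v^m+\sum_{j=2}^d\varepsilon^jk^{(j-1)/2}\Big).$$
Use Lemma 5.7 and the inequalities $\varepsilon\le\varrho_\varepsilon\le4r_\varepsilon$. The unconditional error is at most
$$\sigma\|\nabla T(\theta)\|+C\Big(\varrho_\varepsilon^2+r_\varepsilon^m+\varrho_\varepsilon^2\sum_{j=2}^d(\varrho_\varepsilon^2/\varepsilon)^{j-2}\Big).$$
The last sum is bounded if $d\le2$ or $\varrho_\varepsilon^2\le L\varepsilon$. This proves Theorem 2.2. □

*Proof of the upper bound in Theorem 2.3.* Split the data into three equal parts and condition on the first. Put $y=Q_G(\theta)$. By Taylor's formula,
$$\|y-G(\theta)\|\le C(b+v^m).$$
The errors $e_l=\widehat Q_G(Y_l)-y$, $l=1,2$, are independent and centred. Let $\Sigma$ be their covariance operator, and put $\nu^2=\sum_{j=1}^d\varepsilon^{2j}k^{j-1}$.

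The bound (5.6) holds for the scalar product of $Q_G$ with any unit vector. Also $\|Q_G^{(j)}(\theta)\|_{HS}^2\le Ck^j$. So (3.2) gives
$$\|\Sigma\|\le C\nu^2,\qquad\operatorname{tr}\Sigma\le Ck\nu^2,\qquad E\langle e_1,e_2\rangle^2=\operatorname{tr}\Sigma^2\le Ck\nu^4.$$

The scalar product in (3.3) equals $\|y\|^2+\langle y,e_1+e_2\rangle+\langle e_1,e_2\rangle$. Hence
$$\big|\widehat g-\|y\|\big|\le\frac{|\langle y,e_1+e_2\rangle|}{\|y\|}+|\langle e_1,e_2\rangle|^{1/2},$$
where the first term is absent if $y=0$. The conditional mean square of the right side is at most $C\nu^2(1+\sqrt k)$. Lemma 5.7 now gives
$$\Big(E_\theta\big|\widehat g-\|G(\theta)\|\big|^2\Big)^{1/2}\le\Delta:=C\Big(r_\varepsilon^m+\varrho_\varepsilon\sum_{j=1}^d(\varrho_\varepsilon^2/\varepsilon)^{j-1}\Big).$$
By Chebyshev's inequality, the test $\mathbf 1(\widehat g>2\Delta)$ shows that $\varrho_\varepsilon(G)\le4\Delta$. The last sum is bounded if $d=1$ or $\varrho_\varepsilon^2\le L\varepsilon$. □

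### 5.4. Proof of Corollary 2.1

For small $\varepsilon$, the set $\Theta$ contains a vector of norm $\varepsilon$. Sufficiency follows from (2.6). Efficiency follows from (2.6) by letting $\gamma$ tend to zero slowly enough.

For necessity, note that the $m$-smooth functionals with $T(0)=0$ form a Banach space, whose unit ball consists of those in $\mathcal C^m$. Each map $T\mapsto R_\varepsilon(T)/\varepsilon$, $0<\varepsilon\le1$, is a continuous seminorm on this space. If $R_\varepsilon(T)=O(\varepsilon)$ for every $T$, these seminorms are pointwise bounded. By the Banach–Steinhaus theorem, they are uniformly bounded on the unit ball. Then (2.5) gives $\varrho_\varepsilon^2+r_\varepsilon^m=O(\varepsilon)$. □

## References

[1] Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

[2] Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, **8**, 577–606.

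[3] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, **65**, 181–237.

[4] Cai, T.T. and Low, M.G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.*, **33**, 2930–2956.

[5] Collier, O., Comminges, L. and Tsybakov, A.B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, **45**, 923–958.

[6] Donoho, D.L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.*, **1**, 100–115.

[7] Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

[8] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, **23**, 532–569.

[9] Ibragimov, I.A., Nemirovski, A.S. and Khasminskii, R.Z. (1986). Some problems of nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, **31**, 391–406.

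[10] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[11] Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

[12] Kleitman, D.J. and Winston, K.J. (1982). On the number of graphs without 4-cycles. *Discrete Math.*, **41**, 167–172.

[13] Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, **57**, 351–386.

[14] Lepski, O.V. and Spokoiny, V.G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli*, **5**, 333–358.

[15] Li, Y. and Neykov, M. (2023). Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

[16] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Math.*, **1738**. Springer, Berlin.

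[17] Nemirovski, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.
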